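# The Design Effect for Learning: Optimal Sample Complexity under Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is trained on records from several hospitals and then used elsewhere. Records from one hospital are correlated. How many hospitals does training need? To estimate a single proportion, survey practice divides the number of records by the design effect $D=1+(m-1)\rho$. Here $m$ is the cluster size and $\rho$ bounds the correlation between indicators within a cluster. We determine what this rule becomes for agnostic learning. For VC dimension $d$, excess error $\varepsilon$ and failure probability $\delta$, the minimax number of clusters is, up to absolute constants,

$$d+\frac{d+\log(1/\delta)}{\log(1+m\varepsilon^2/D)}.$$

Minimizing the error on the pooled records does not attain this number. We find its sharp rate as well, and it can need a factor $1/\varepsilon$ more clusters. We also show that the correlation of each classifier's errors is not enough to determine the answer, and we treat unequal clusters and time series.

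## 1 Choosing a classifier from grouped data

### 1.1 A hospital example

Imagine that we want a rule to predict which patients will be readmitted. We recruit some hospitals at random and collect records from each. We then choose a rule from a class of candidates. It will be used in hospitals that we did not recruit.

Patients in one hospital share doctors and equipment, so a rule's mistakes on them may be correlated. If the rule is fixed in advance, the consequence is classical. Its measured error rate has the variance it would have in a smaller independent sample.

Choosing the rule is harder. Every fixed rule may behave almost identically in most hospitals, while some rule fits the peculiarities of the few we recruited. More records from those hospitals do not expose that rule. We ask how many hospitals are needed, and how to combine them. We call the hospitals *clusters* and the records *rows*.

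### 1.2 The result

Take $n=bm$ rows in $b$ independent clusters of size $m$. Write $n_{\mathrm{eff}}=n/D$ and $v=D/m$. Theorem 1 gives the formula in the abstract, which has two regimes.

When $\varepsilon^2\le v$, learning requires exactly the order

$$n_{\mathrm{eff}}\asymp\frac{d+\log(1/\delta)}{\varepsilon^2}.$$

This is the independent-sample law with $n_{\mathrm{eff}}$ in place of $n$. When $\varepsilon^2\ge v$, order $d$ clusters suffice at fixed confidence, however small $\varepsilon$ is. Some classes need that many even if all rows are pairwise independent.

The table gives the order of the number of clusters at fixed confidence. Its first three rows follow from earlier methods, as Section 6 explains.

| Method | Clusters |
|---|---|
| One row per cluster | $d/\varepsilon^2$ |
| Pooled rows, general maximal inequality | $(d/\varepsilon+dv/\varepsilon^2)\log(2/v)$ |
| Ordinary median of means | $(d+dv/\varepsilon^2)\log(1/\varepsilon)$ |
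| Pooled rows, sharp (Section 4) | $d/\varepsilon+dv/\varepsilon^2$ |
| Best possible learner (Theorem 1) | $d+dv/\varepsilon^2$ |

Section 2 proves Theorem 1. Section 3 shows which correlations must be controlled. Section 4 treats pooling, and Section 5 gives two extensions. Sections 6 and 7 discuss earlier work and limitations.

## 2 The sample complexity law

### 2.1 Setup

A row is a pair $Z=(X,Y)$ with $Y\in\{-1,+1\}$. Let $\nu_j$ be the empirical distribution of the $m\ge2$ rows in cluster $j$.

Let $\mathcal H$ be a class of classifiers with VC dimension at most $d\ge1$. We take it countable to avoid measurability questions. Let $\mathcal C$ consist of the error events $\{h(X)\ne Y\}$ and the empty set. Its VC dimension is at most $d+1$. In upper bounds we write $d$ for this number, which changes only constants.

A *discordance event* has the form $A\setminus A'$ with $A,A'\in\mathcal C$. It says that one classifier errs and another does not. Taking $A'=\varnothing$ includes the error events themselves. Fix $\rho\in[0,1]$ and assume:

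- **(A1)** The clusters are independent.
- **(A2)** Every row has the same law $P$, under which error is measured.
- **(A3)** For every discordance event, the mean pairwise correlation of its indicators within each cluster is at most $\rho$.

We write **(A3⁺)** for the same bound on all measurable events. Nothing is assumed about triples of rows or larger sets.

We use the design effect in its indicator form (Kish, 1965; Noonan, 2026). For each event $B$ covered by the assumption,

$$\operatorname{Var}\nu_j(B)\le v\,P(B)\{1-P(B)\},\qquad v=\frac{1+(m-1)\rho}{m}.\tag{1}$$

Two standard facts will be used.

- For any probability $Q$ and $\eta\le1$, a subset of $\mathcal C$ with all distances $Q(A\triangle A')>\eta$ has at most $e(d+1)(2e/\eta)^d\le(30/\eta)^d$ members (Haussler, 1995). A maximal such subset is an *$\eta$-net*.
- The sets $A\triangle A'$ form a class of VC dimension at most $10d$. This follows from Sauer's lemma, since $(10e)^{2d}<2^{10d}$.

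The letters $c$ and $C$ denote positive absolute constants.

### 2.2 Statement and proof of the upper bound

A learner *succeeds* if its error exceeds the infimum over $\mathcal H$ by at most $\varepsilon$, with probability at least $1-\delta$. It may use the cluster labels. Let $b^*$ be the least $b$ such that every class above has a learner that succeeds under all laws satisfying (A1)–(A3).

> **Theorem 1.** For all $d\ge1$, $m\ge2$, $\rho\in[0,1]$ and $0<\varepsilon,\delta<1/64$,
> $$b^*\asymp d+\frac{d+\log(1/\delta)}{\log(1+\varepsilon^2/v)},$$
> with absolute constants. A learner with output in $\mathcal H$ attains the upper bound. The lower bound holds for all randomized learners, even with identically distributed clusters satisfying (A3⁺).

The learner estimates small differences between classifiers by medians and adds them along a chain. It must do so with too few clusters to sample the class finely. The following lemma controls what happens below the finest scale.

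> **Lemma 1.** Let $\mathcal B$ be a family of sets $A\triangle A'$, each of $Q$-measure at most $\eta\in(0,1]$. For an integer $r\ge20d$, put $F=\bigcup_{B\in\mathcal B}B^r$. Then $Q^r(F)\le(700\eta)^{r/2}$.

**Proof.** Draw $N=r+\lfloor r/\eta\rfloor$ independent points from $Q$. Call a set of $r$ indices *covered* if its points lie in some $B\in\mathcal B$ that holds at most $3r$ of the $N$ points.

Condition on $r$ points forming a tuple in $F$, and choose a set $B$ containing them. The expected number of other points in $B$ is at most $r$. By Markov's inequality, the indices are covered with probability at least $1/2$.

Sauer's lemma allows at most $(2eN/r)^{r/2}$ traces on the sample. A trace of size at most $3r$ has at most $8^r$ subsets. Hence

$$\tfrac12\binom Nr Q^r(F)\le(2eN/r)^{r/2}\,8^r.$$

Use $\binom Nr\ge(N/r)^r$ and $r/N\le\eta$. This gives $Q^r(F)\le2(128e\eta)^{r/2}\le(700\eta)^{r/2}$. $\square$

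> **Proposition 1 (chained medians).** There is an absolute constant $C_0\ge30$ with the following property. Let $k\ge224d$ be a multiple of 8. Let $\mu_1,\dots,\mu_k,\mu'_1,\dots,\mu'_k$ be independent random probability measures with mean $P$. Suppose each has variance at most $\sigma^2P(B)$ on every discordance event $B$. Then an estimator $\hat P$, computed from these measures and $\sigma$, satisfies
> $$\mathbb P\Big\{\sup_{A\in\mathcal C}|\hat P(A)-P(A)|>7\lambda\sigma\Big\}\le\lambda^{-k/32}\qquad\text{whenever }C_0\le\lambda\le1/\sigma.$$

**Proof.** Call the measures *blocks*. We may assume $\sigma\le1/30$. The set $A\triangle A'$ is a disjoint union of two discordance events. Thus both $\mu(A)-\mu(A')$ and $\mu(A\triangle A')$ have variance at most $2\sigma^2P(A\triangle A')$, for any block $\mu$.

If $k$ independent events each have probability at most $p$, then

$$\mathbb P\{\text{at least }k/4\text{ occur}\}\le2^kp^{k/4}.\tag{2}$$

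*Step 1: the finest scale.* Fix a $\sigma^6$-net $\mathcal N$ for $P$. It is used only in the analysis and has at most $\sigma^{-7d}$ members. Let $A^\circ\in\mathcal N$ approximate $A$. Apply Lemma 1 to the sets $A\triangle A^\circ$, with $r=k/8$.

Suppose $r$ specified blocks all give mass more than $\sigma$ to one of these sets. Their product measure then gives mass more than $\sigma^r$ to $F$. By independence, its expected mass is $P^r(F)$. Markov's inequality bounds the probability by $(700\sigma^6)^{r/2}\sigma^{-r}\le\sigma^r$.

Take a union over the choices of blocks. Except with probability $2^{k+1}\sigma^{k/8}$,

$$\#\{j:\mu_j(A\triangle A^\circ)>\sigma\}<k/8\quad\text{for every }A\in\mathcal C,\tag{3}$$

and the same holds for the primed blocks.

*Step 2: estimating distances.* Define

$$\operatorname{dist}(A,A')=\operatorname{median}_j\mu'_j(A\triangle A').$$

For a pair in $\mathcal N$, one block misses $P(A\triangle A')$ by more than $\sqrt\sigma$ with probability at most $2\sigma$. By (2), fewer than $k/4$ blocks miss for every such pair, except with probability $\sigma^{-14d}2^k(2\sigma)^{k/4}$.

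For an arbitrary pair, pass to its approximations in $\mathcal N$ and use (3) twice. More than half the blocks then have error at most $\sqrt\sigma+2\sigma+2\sigma^6$. Consequently,

$$|\operatorname{dist}(A,A')-P(A\triangle A')|\le2\sqrt\sigma\quad\text{for all }A,A'.\tag{4}$$

*Step 3: the estimator.* Put $\eta_\ell=2^{-\ell}$, and let $L$ be the largest index with $\eta_L\ge4\sqrt\sigma$. Set $\mathcal N_0=\{\varnothing\}$ and $A_0=\varnothing$. For $1\le\ell\le L$, greedily choose a maximal set $\mathcal N_\ell\subseteq\mathcal C$ whose estimated distances exceed $\eta_\ell$. Let $A_\ell$ be its first member within estimated distance $\eta_\ell$ of $A$. Under (4),

$$|\mathcal N_\ell|\le(60/\eta_\ell)^d,\qquad P(A\triangle A_\ell)\le2\eta_\ell.$$

Write $\hat\Delta(A,A')=\operatorname{median}_j\{\mu_j(A)-\mu_j(A')\}$ and set

$$\hat P(A)=\sum_{\ell=1}^L\hat\Delta(A_\ell,A_{\ell-1})+\hat\Delta(A,A_L).$$

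*Step 4: the coarse links.* Condition on primed blocks satisfying (4). The nets are now fixed, and $P(A_\ell\triangle A_{\ell-1})\le6\eta_\ell$. One unprimed block misses $P(A_\ell)-P(A_{\ell-1})$ by more than $\lambda\sigma\eta_\ell^{1/4}$ with probability at most $12\eta_\ell^{1/2}/\lambda^2$. By (2), the probability that any median at any level misses by that much is at most

$$\sum_{\ell\ge1}(60/\eta_\ell)^{2d}\,2^k\big(12\eta_\ell^{1/2}/\lambda^2\big)^{k/4}\le C^k\lambda^{-k/2}.$$

Otherwise the errors of these links add to at most $\lambda\sigma\sum_{\ell\ge1}2^{-\ell/4}<6\lambda\sigma$.

*Step 5: the last link.* Consider pairs in $\mathcal N$ at $P$-distance at most $17\sqrt\sigma$. One block misses their difference by more than $\sigma$ with probability at most $34\sqrt\sigma$. Fewer than $k/4$ blocks do so for every such pair, except with probability $\sigma^{-14d}2^k(34\sqrt\sigma)^{k/4}$.

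Since $P(A\triangle A_L)<16\sqrt\sigma$, the pair $(A^\circ,A_L^\circ)$ is among them. Using (3) twice, the last median has error at most $3\sigma+2\sigma^6\le\lambda\sigma$.

The total error is therefore at most $7\lambda\sigma$. Since $14d\le k/16$ and $\sigma\le1/\lambda$, the failure probabilities add to at most $C^k\lambda^{-k/16}$. Take $C_0\ge C^{32}$. $\square$

**Proof of the upper bound in Theorem 1.** Put $\theta=\varepsilon^2/v$. Form each block by averaging $t=\lceil(21C_0)^2/\theta\rceil$ clusters. By (1), we may take $\sigma^2=v/t$. Then $\lambda=\varepsilon/(21\sigma)$ is at least $\max\{C_0,\sqrt\theta/21\}$ and at most $1/\sigma$. Choose

$$k=8\big\lceil28d+4\log(1/\delta)/\log\lambda\big\rceil.$$

With probability at least $1-\delta$, every classifier's error is estimated within $\varepsilon/3$. Return one whose estimate is within $\varepsilon/3$ of the infimum. This learner succeeds using

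$$2kt\le C\Big(1+\frac1\theta\Big)\Big(d+\frac{\log(1/\delta)}{\log(2+\theta)}\Big)$$

clusters. This has the claimed order both for $\theta\le1$ and for $\theta\ge1$. $\square$

### 2.3 Proof of the lower bound

We use three constructions. Each satisfies (A3⁺).

**Repeated rows.** With independent rows, every class of VC dimension $d$ requires $c\{d+\log(1/\delta)\}/\varepsilon^2$ examples (Anthony and Bartlett, 1999, Chapter 5). That proof averages over a prior, so it covers randomized learners with arbitrary outputs.

Independent rows are allowed in our model. If $\rho>0$, we may also build each cluster by drawing $\lceil1/\rho\rceil$ independent points and resampling $m$ rows from them with replacement. Every indicator correlation is then $1/\lceil1/\rho\rceil\le\rho$.

Thus a permitted cluster can be simulated from at most $\min\{m,2/\rho\}\le4/v$ independent points. It follows that

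$$b\ge c\{d+\log(1/\delta)\}/\theta.\tag{5}$$

**Rows on a line.** Take a prime $q\ge\max\{m,8\}$. Let $\mathcal H$ consist of the classifiers that are positive exactly on a linear hyperplane $H\subset\mathbb F_q^{d+1}$. A shattered set must be linearly independent and lie in a hyperplane. The first $d$ basis vectors are shattered. The VC dimension is therefore $d$.

Fix distinct $t_1,\dots,t_m\in\mathbb F_q$. For each cluster, draw $a,w$ independently and uniformly from $H$. Give its rows independent fair labels. A positive row $i$ has feature $a+t_iw$. A negative row has an independent uniform feature in $\mathbb F_q^{d+1}$. The rows are pairwise independent, and the classifier for $H$ has error $1/(2q)$.

Choose $H$ uniformly, and reveal all $2b$ vectors $a,w$ to the learner. The posterior of $H$ is uniform over hyperplanes containing their span $W$. A point outside $W$ lies in at most a fraction $1/q$ of these hyperplanes. So a new positive feature has posterior mass at most $q^{-(d+1)}$ at each point outside $W$.

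If $2b\le d-1$, its total mass on $W$ is $|W|/q^d\le1/q$. Its posterior law is then within total variation $1/q$ of the uniform law. Every learner has expected error at least $(1-1/q)/2$, and expected excess error at least $3/8$. Success would bound the latter by $\varepsilon+\delta$. Hence

$$b\ge d/2.\tag{6}$$

**Uninformative clusters.** Suppose $\theta\ge1$, so that $m\ge1/\varepsilon^2$. Place all features at one point where two classifiers disagree. Put $p_0=1/(50\theta)$.

Define two cluster laws, indexed by a sign. The number of positive labels is $\lfloor m/2\rfloor$ with probability $p_0$. Otherwise it is $\lfloor m/2\rfloor\pm\lceil2\varepsilon m\rceil$. The labels are placed in random order.

The marginal probability $p$ of a positive label satisfies $\varepsilon<|p-1/2|\le4\varepsilon$, on opposite sides of $1/2$ under the two laws. The positive fraction in a cluster has variance at most $9\varepsilon^2p_0\le vp(1-p)$. The sample space has two points, so this verifies (A3⁺).

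Predicting the less likely label costs more than $\varepsilon$. With probability $p_0^b$, every cluster has $\lfloor m/2\rfloor$ positive labels, and the data are then distributed identically under both laws. Hence $\delta\ge p_0^b/2$, or

$$b\ge\frac{\log\{1/(2\delta)\}}{\log(50\theta)}.\tag{7}$$

All three bounds apply to the hyperplane class. Equation (5) proves the theorem for $\theta\le1$. Equations (6) and (7) prove it for $\theta\ge1$. $\square$

### 2.4 Interpretation

For $\varepsilon^2\le v$, the law is sharp for every class of VC dimension $d$. Only the additive term $d$ requires a particular class.

That term also occurs in random-effects models. In the line construction, draw the $t_i$ independently and uniformly for each cluster. The rows are then independent given $(a,w)$, and all indicator correlations are at most $1/q$. Bound (6) therefore holds in such models for every $\rho>0$.

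## 3 Error correlation can miss the cost of learning

It is natural to measure the within-cluster correlation of each classifier's errors. Assumption (A3) asks for more, because it includes discordances between classifiers. The extra requirement cannot be dropped.

> **Proposition 2.** Let $m$ be a multiple of 3 and $\varepsilon=1/(20m)$. There is a class of VC dimension one and a family of cluster laws with the following properties. Every classifier in the class has nonpositive error correlation. Every learner needs at least $cm\log m$ clusters to reach excess error $\varepsilon$ with probability $1/2$.

Substituting $\rho=0$ into Theorem 1 would give only order $m$ clusters.

**Proof.** Let the features lie in $\{1,\dots,N\}$, with $N=5m$. Classifier $h_i$ is positive only at $i$. Fix an unknown index $i^*$.

Let $U$ equal $i^*$ with probability $3/N$, and otherwise be uniform. Let $V$ be uniform and independent of $U$. A cluster has $m/3$ copies of $(U,+1)$ and $2m/3$ copies of $(V,-1)$, in random order.

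The error fraction of $h_i$ in a cluster is $\frac13\mathbf 1\{U\ne i\}+\frac23\mathbf 1\{V=i\}$. Its variance is at most $8/(9N)<1/(5m)$. Its mean $p$ is within $2/(3N)$ of $1/3$, so $p(1-p)\ge1/5$. The error correlation is therefore nonpositive.

At $i^*$, positive mass exceeds negative mass by at least $1/(3N)$. Elsewhere the reverse holds. Every classifier other than $h_{i^*}$, inside or outside the class, has excess error at least $1/(3N)>\varepsilon$. The learner must identify $i^*$.

The law of $U$ has chi-squared divergence at most $9/N$ from uniform. Thus $b$ clusters carry at most $9b/N$ nats about a uniform $i^*$. Fano's inequality gives $b\ge(N/18)\log(N/4)$. $\square$

In this example, the event that $h_i$ errs and $h_j$ does not has design effect of order $m$. Single classifiers are evaluated as precisely as with independent rows. Comparisons between them are much less precise than with independent rows.

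## 4 Pooling the rows

The usual learner ignores the cluster labels and minimizes error under $P_n=b^{-1}\sum_j\nu_j$. It pays an additional term for the number of clusters.

### 4.1 A sharp uniform bound

> **Theorem 2.** Assume (A1), (A2) and (A3⁺), and put $s=d+\log(1/\delta)$. With probability at least $1-\delta$,
> $$\sup_{A\in\mathcal C}|P_n(A)-P(A)|\le C\left(\sqrt{\frac{s}{n_{\mathrm{eff}}}}+\frac sb\right).$$

The proof first shows that a small set can hold a large share of only a few clusters. A truncated chaining argument handles the other clusters.

**Proof.** By an increasing union, it suffices to treat finite $\mathcal C$. Replace the sample space by the finitely many atoms that $\mathcal C$ generates. Regard $\xi_j=\nu_j-P$ as a vector. Put $\Gamma_j=\mathbb E\xi_j\xi_j^{\mathsf T}$, $\Gamma=\sum_j\Gamma_j$ and $M=bv$.

*Step 1: from indicators to functions.* The form $f^{\mathsf T}\Gamma f$ attains its maximum over $\|f\|_\infty\le1$ at some $f=2\mathbf 1_A-1$. By (1), that maximum is at most $M$.

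For a positive semidefinite matrix with this property, the little Grothendieck theorem supplies a probability vector $Q_0$ with $\Gamma\preceq(\pi/2)M\operatorname{diag}(Q_0)$ (Pisier, 2012, Section 5). With $Q=(P+Q_0)/2$,

$$\Gamma\preceq4M\operatorname{diag}(Q),\qquad P\le2Q.\tag{8}$$

Discard atoms of zero $Q$-mass. Almost surely they contain no rows.

*Step 2: counting heavy clusters.* Let $\mathcal B$, $\eta$, $r$ and $F$ be as in Lemma 1. We claim that, for every $\gamma>0$,

$$\mathbb P\{\text{some }B\in\mathcal B\text{ has }\nu_j(B)>\gamma\text{ for at least }r\text{ clusters}\}\le\left(\frac{C(1+M/r)\sqrt\eta}{\gamma^2}\right)^r.\tag{9}$$

For a set $J$ of $t\le r$ clusters, define

$$W_J=\Big(\bigotimes_{j\in J}\xi_j\otimes P^{r-t}\Big)(F).$$

The order of the factors is irrelevant because $F$ is symmetric. If a set $I$ of $r$ clusters witnesses the event in (9), then

$$\gamma^r<\Big(\bigotimes_{j\in I}\nu_j\Big)(F)=\sum_{J\subseteq I}W_J.$$

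So some $|W_J|$ exceeds $(\gamma/2)^r$. By Markov's inequality, the probability in (9) is at most $(4/\gamma^2)^r\sum_{|J|\le r}\mathbb EW_J^2$.

Let $f_t$ be $\mathbf 1_F$ with its last $r-t$ coordinates integrated under $P$. Independence gives $\mathbb EW_J^2=f_t^{\mathsf T}(\bigotimes_{j\in J}\Gamma_j)f_t$. Each $J$ occurs $t!$ times in the expansion of $\Gamma^{\otimes t}$. The terms with repeated indices are positive semidefinite. Tensor powers preserve the order in (8), and $0\le f_t\le1$. Hence

$$\sum_{|J|=t}\mathbb EW_J^2\le\frac{f_t^{\mathsf T}\Gamma^{\otimes t}f_t}{t!}\le\frac{(4M)^t}{t!}Q^t(f_t^2)\le\frac{(4M)^t}{t!}\,2^rQ^r(F).$$

Finally, $\sum_{t=0}^r(4M)^t/t!\le e^r(1+4M/r)^r$. Lemma 1 now gives (9).

*Step 3: the chain.* Put $K=1+M/s$, $\eta_\ell=16^{-\ell}$ and $\gamma_\ell=C_1\sqrt K\,2^{-\ell}$, with $C_1\ge1$. Choose $\eta_\ell$-nets $\mathcal N_\ell$ for $Q$, with $\mathcal N_0=\{\varnothing\}$. Take $L$ large enough that $\mathcal N_L=\mathcal C$.

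Given $A$, set $A_L=A$. Let $A_{\ell-1}$ be the member of $\mathcal N_{\ell-1}$ nearest to $A_\ell$, with fixed tie-breaking. Then $A_\ell$ determines all earlier members of the chain, and

$$Q(A_\ell\triangle A_{\ell-1})\le\eta_{\ell-1},\qquad Q(A\triangle A_\ell)\le2\eta_\ell.$$

For $\ell\ge1$, let $N_\ell=\max_A\#\{j:\nu_j(A\triangle A_\ell)>\gamma_\ell\}$. For a large absolute $C_1$, equation (9) gives $\mathbb P\{N_\ell\ge r\}\le e^{-r}$ for all integers $r\ge20s$. Thus

$$\mathbb EN_\ell\le21s,\qquad\mathbb P\{N_\ell>20s\ell\}\le e^{-20s\ell}.\tag{10}$$

Let $\tau_j$ be the first $\ell$ with $\nu_j(A_\ell\triangle A_{\ell-1})>2\gamma_{\ell-1}$, or $L+1$ if there is none. Define

$$U_{j\ell}=\{\xi_j(A_\ell)-\xi_j(A_{\ell-1})\}\mathbf 1\{\ell<\tau_j\},\qquad R_j=\xi_j(A)-\xi_j(A_{\tau_j-1}).$$

Since $\mathbb E\xi_j(A)=0$,

$$\sum_j\xi_j(A)=\sum_\ell\sum_j(U_{j\ell}-\mathbb EU_{j\ell})+\sum_j(R_j-\mathbb ER_j).\tag{11}$$

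*Step 4: the truncated links.* The variable $U_{j\ell}$ depends only on $A_\ell$ and cluster $j$. By (8), $|U_{j\ell}|\le4\gamma_{\ell-1}$ and $\sum_j\mathbb EU_{j\ell}^2\le4M\eta_{\ell-1}$. Also $\log|\mathcal N_\ell|\le Cs\ell$.

Apply Bernstein's inequality and a union bound over $\mathcal N_\ell$. Except with probability $2e^{-3s\ell}$,

$$\max_A\Big|\sum_j(U_{j\ell}-\mathbb EU_{j\ell})\Big|\le C\big(\sqrt{M\eta_{\ell-1}s\ell}+\gamma_{\ell-1}s\ell\big).$$

These bounds add to at most $Cs\sqrt K$.

*Step 5: the remainders.* If $\tau_j=L+1$, then $R_j=0$. Otherwise, let $\kappa$ be the first index with $\nu_j(A\triangle A_\kappa)>\gamma_\kappa$. The triangle inequality and $\gamma_0\ge1$ show that $1\le\kappa\le\tau_j$. Therefore

$$\nu_j(A\triangle A_{\tau_j-1})\le\gamma_{\kappa-1}+\sum_{\ell=\kappa}^{\tau_j-1}2\gamma_{\ell-1}\le5\gamma_{\kappa-1}.$$

The same set has $P$-mass at most $4\eta_{\kappa-1}\le4\gamma_{\kappa-1}$. Hence, for every $A$,

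$$\sum_j|R_j|\le9\sum_{\ell\ge1}\gamma_{\ell-1}N_\ell.$$

By (10), the right side has mean at most $Cs\sqrt K$. It obeys the same bound outside the exceptional events in (10).

All exceptional probabilities add to at most $3\sum_{\ell\ge1}e^{-3s\ell}\le e^{-s}\le\delta$. Otherwise (11) is at most $Cs\sqrt K\le C(s+\sqrt{sbv})$ in absolute value. Divide by $b$ and use $n_{\mathrm{eff}}=b/v$. $\square$

### 4.2 The additional term is necessary

> **Proposition 3.** Let $d\ge2$, $m\ge2$ and $\varepsilon<1/64$. There is a class of VC dimension $d$ and a cluster law with pairwise independent rows such that, whenever $b\le\lfloor d/2\rfloor/(8\varepsilon)$, every pooled minimizer has excess error above $\varepsilon$ with probability at least $1/2$.

**Proof.** Take a prime $q\ge\max\{m,2/\varepsilon\}$. Use the hyperplane class of Section 2.3. Add a new feature $*$ and one classifier that is positive only at $*$. The VC dimension remains $d$.

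All labels are positive. For each cluster, draw $a,w$ independently and uniformly from $\mathbb F_q^{d+1}$. Independently, row $i$ has feature $*$ with probability $2\varepsilon$, and feature $a+t_iw$ otherwise. The rows are pairwise independent. The added classifier has accuracy $2\varepsilon$. Each hyperplane has accuracy at most $\varepsilon/2$.

Put $u=\min\{b,\lfloor d/2\rfloor\}$. Some hyperplane contains the lines of the first $u$ clusters. If fewer than $um/2$ rows equal $*$, it beats the added classifier on the sample. By Markov's inequality, this condition fails with probability at most $4\varepsilon b/u\le1/2$. $\square$

Combine Theorem 2, Proposition 3 and (5). Under (A3⁺), for $d\ge2$ and fixed confidence, pooled minimization needs exactly the order $d/\varepsilon+dv/\varepsilon^2$ clusters in the worst case. When $v\le\varepsilon^2$, this exceeds the optimum by a factor of order $1/\varepsilon$.

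## 5 Using the result

Proposition 1 needs only independent blocks with small variance. Other designs can supply such blocks. In this section, put $s=d+\log(1/\delta)$, $\sigma=\varepsilon/(21C_0)$ and $\lambda=C_0$. Take $k$ of order $s$, large enough that Proposition 1 fails with probability at most $\delta/2$.

### 5.1 Unequal cluster sizes

> **Corollary 1.** Let cluster $j$ have fixed size $m_j$, and put $D_j=1+(m_j-1)\rho$. Under (A1)–(A3), a learner succeeds if
> $$\sum_j\min\Big\{\frac{m_j}{D_j},\frac1{\varepsilon^2}\Big\}\ge\frac{Cs}{\varepsilon^2}.$$

**Proof.** Write $e_j$ for the $j$th summand. Add clusters to a block until their values $e_j$ total at least $\sigma^{-2}$. Each block uses a total of at most $2\sigma^{-2}$, so we obtain $2k$ blocks.

Within a block, use $\mu=\sum e_j\nu_j/\sum e_j$. Since $\operatorname{Var}\nu_j(B)\le P(B)/e_j$, we have $\operatorname{Var}\mu(B)\le\sigma^2P(B)$. Apply Proposition 1. $\square$

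Each cluster thus counts for its own effective size, up to a cap set by the desired accuracy.

### 5.2 A single time series

For a stationary sequence, let $\beta(\tau)$ be the total variation distance between the joint law of its past and its future after a gap $\tau$, and the product of their laws.

> **Corollary 2.** Let $Z_1,\dots,Z_n$ be stationary. Suppose $D\ge1$ satisfies $\operatorname{Var}\sum_{i\le N}\mathbf 1_B(Z_i)\le DN\,P(B)$ for every $N$ and every discordance event $B$. If $\beta(\tau)\le\delta/(Cs)$, then a learner succeeds with
> $$n\ge Cs\,(D/\varepsilon^2+\tau).$$

**Proof.** Use the empirical measures of $2k$ stretches of length $\lceil D/\sigma^2\rceil$, separated by gaps $\tau$. Their joint law is within total variation $2k\beta(\tau)\le\delta/2$ of the product law (Yu, 1994). Apply Proposition 1. $\square$

For a reversible Markov chain with spectral gap $g$, one may take $D=2/g$. The relaxation time then multiplies $1/\varepsilon^2$. The mixing time appears only in a term that does not depend on $\varepsilon$.

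## 6 Relation to existing methods

### 6.1 Design effects and dependent data

The design effect is due to Kish (1965). Noonan (2026) shows that its indicator form governs the coverage variance of a fitted cutoff. We use the same count-variance identity in (1), applied to discordance events.

For independent rows, the optimal uniform rate is due to Talagrand (1994). Blocking and dependency-graph bounds allow arbitrary dependence within a cluster (Yu, 1994; Usunier, Amini and Gallinari, 2005). They count each cluster as one observation. Young (2026) proves such a count optimal for spatial data, using fields that are constant on blocks.

Chen, Liang and Wang (2026) find the optimal sample complexity under Dobrushin's condition. There, uniform convergence and learning have the same order. Their condition restricts full conditional laws. Ours restricts only pairs, and Section 4 shows that the two orders then differ. Ziemann, Tu, Pappas and Matni (2024) remove the mixing time from the leading term for square loss. Corollary 2 does so for classification.

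We know of no earlier matching bounds in terms of the indicator correlation.

### 6.2 Uniform mean estimation

The median of means goes back to Nemirovsky and Yudin (1983). The uniform bounds of Lugosi and Mendelson (2019) contain a Rademacher average, which can have order $d/b$ here.

Depersin (2020) instead uses the VC dimension of thresholded block means. That dimension grows with the logarithm of the block size (Sabato and Tishby, 2012). Thinning each block to order $1/\varepsilon^2$ rows gives the third row of the table in Section 1.2. The second row follows by applying the maximal inequality of Giné and Guillou (2001) to cluster averages. Both arguments use only error correlations. Proposition 2 shows that such arguments must lose a logarithm.

Estimating each link of a chain separately is the idea of Bartl and Mendelson (2025). Their procedure takes a suitable distance as input. Proposition 1 learns the distance from order $d$ blocks and uses Lemma 1 to end the chain.

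### 6.3 Other ingredients

Lemma 1 is a form of the double-sample argument of Vapnik and Chervonenkis (1971) and Haussler and Welzl (1987). The stopping rule in Theorem 2 follows the adaptive truncation of Ossiander (1987). Equation (9) replaces the brackets that her argument requires, and uses an expansion of Hoeffding's type (1948).

Sampling along a random line is a standard source of pairwise independence (Chor and Goldreich, 1989). Bound (7) adapts the two-point argument of Devroye, Lerasle, Lugosi and Oliveira (2016).

## 7 Scope and further questions

The results concern sample size. The constants are large, and we do not claim that the learner is computationally efficient. The correlation bound is an assumption that must be justified for each application. Assumption (A2) also requires a common row marginal, which informative cluster sizes can violate.

Three questions remain. The additive term $d$ is a worst case, and we do not characterize the classes that require it. Theorem 2 uses (A3⁺), and we have not determined the pooled rate under (A3) alone, or its exact dependence on $\delta$. Finally, our bounds hold at every noise level, and faster rates may be possible when the best classifier has small error.
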